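# FedNash: The Round Complexity of Federated Learning in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Data for two-player reinforcement learning are often generated on many machines, which must communicate to compute an equilibrium. We determine how many rounds of communication this takes. Suppose that $M$ clients each hold $N$ samples per state–action triple of a discounted zero-sum Markov game with horizon $H$, and may send $k$ bits per triple in each round. We first show that every protocol needs, up to logarithmic factors,
$$R^\star=1+\min\Big\{\frac{H}{\sqrt N},\ \Big(\frac{H^2}{Mk}\Big)^{1/3}\Big\}$$
rounds to reach constant accuracy, whatever its messages and local computations. We then give a method, FedNash, that attains the statistical accuracy of the pooled data in $\tilde O(R^\star)$ rounds. At constant accuracy and with table-sized messages, sample-optimal learning therefore takes $\tilde\Theta(H^{1/5})$ rounds in the worst case over $M$.

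## 1 Introduction

In federated reinforcement learning, several clients collect transitions from the same environment and learn a policy with the help of a server (Khodadadian et al., 2022; Woo et al., 2023). The aim is to divide the sampling cost among the clients while communicating as rarely as possible.

The difficulty comes from the horizon $H=1/(1-\gamma)$. Distributed value iteration makes full use of the samples but takes $\tilde O(H)$ rounds. Averaging local solutions takes one round, but it is biased because the Bellman equation is nonlinear. For Markov decision processes (MDPs), Salgia and Chi (2024) gave a sample-optimal method with $\tilde O(H)$ rounds. They also proved that $\tilde\Omega(H)$ rounds are necessary for methods that run Q-learning locally and average the iterates. That lower bound does not apply to other protocols.

Zero-sum Markov games (Shapley, 1953) are the basic model of self-play and of planning against an adversary. Their centralized sample complexity per state–action triple is the same as that of MDPs (Sidford et al., 2020; Zhang et al., 2020). To our knowledge, their federated round complexity was open: no sample-optimal method was known to improve on $\tilde O(H)$ rounds for every number of clients, and no lower bound growing with $H$ was known for general protocols.

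In this paper, we determine this complexity up to logarithmic factors. Our results are the following.

- Every protocol needs $\tilde\Omega(R^\star)$ rounds, even for turn-based games. The proof rests on a lower bound for pointer chasing in which every client sees a noisy copy of every pointer.
- FedNash attains the error $\tilde O(\sqrt{H^3/(MN)})$ in $\tilde O(R^\star)$ rounds, for the value and for both equilibrium policies.
- For accuracy $\varepsilon\le1/5$ and the optimal number of samples, the worst-case number of rounds is $\tilde\Theta(1+(\varepsilon^2H/k)^{1/5})$.

**Notation:** We write $\|\cdot\|$ for the sup norm, $\log$ for the natural logarithm, and $[n]=\{1,\dots,n\}$. Inequalities and products of vectors are entrywise. The letters $c,C$ denote positive universal constants, which may change between occurrences. A tilde hides logarithmic factors.

## 2 Preliminary

This section fixes the model. Further related work is in Appendix A.

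**Zero-Sum Markov Games:** Each state $s$ in a finite set has finitely many actions $a$ for the player Max and $b$ for the player Min. Let $d$ be the total number of triples $(s,a,b)$. The rewards $r\in[-1,1]^d$ and the discount factor $\gamma\in[1/2,1)$ are known, and the transition kernel $P$ is unknown. The game is *turn-based* if at each state at most one player has a choice.

For $Q\in\mathbb R^d$, let $\operatorname{val}(Q)(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$. The map $\operatorname{val}$ is monotone and nonexpansive. The value of the Markov game is the unique solution of
$$V^\star=\operatorname{val}(r+\gamma PV^\star).$$
Let $V^{\mu,\nu}$ be the expected discounted reward under stationary policies $\mu,\nu$. We call $(\hat V,\hat\mu,\hat\nu)$ an *$\varepsilon$-solution* if
$$\|\hat V-V^\star\|\le\varepsilon,\qquad \min_\nu V^{\hat\mu,\nu}\ge V^\star-\varepsilon,\qquad \max_\mu V^{\mu,\hat\nu}\le V^\star+\varepsilon.\tag{1}$$

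**Federated Protocols:** Each of $M$ clients holds $N$ independent next-state samples for every triple, as in the synchronous model of Salgia and Chi (2024). Let $P_i$ be the empirical kernel of client $i$, and let $\bar P=\frac1M\sum_iP_i$.

In one round, all clients simultaneously send at most $kd$ bits each to the server, and the server replies. The integer $k\ge1$ is the *bandwidth*. A logarithmic $k$ corresponds to sending one Q-table. At the end, the server or a designated client produces the output.

## 3 Few Rounds do not Always Suffice

We begin with the lower bound. It allows randomization, unlimited local computation and memory, and replies of unlimited length from the server. The proof is in Appendix B.

**Theorem 1.** *There is a universal $c>0$ such that the following holds for all $M,N,k,H$ and every integer $R$ with*
$$1\le R\le \frac{c\,R^\star}{\log^6(2H)}.$$
*There is a family of turn-based games with common states, actions and rewards, and with $d\le H^2$, such that every $R$-round protocol has*
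$$\mathbb P\big(\|\hat V-V^\star\|\le1/5\big)\le1/4$$
*on some game of the family. The same statement holds for the event $\min_\nu V^{\hat\mu,\nu}\ge V^\star-1/5$.*

**Proof Sketch:** One Max move and one Min move can clip a number to an interval. A game can therefore compute a clipped mean, which behaves like a median. This turns a bias $\eta$ in a transition distribution into a full-size signal, at an additive cost of $O(1/(\eta H))$ in the value.

We store $D$ bits in the Fourier coefficients of one transition distribution, each with bias about $D^{-1/2}$. With $\tilde O(D)$ triples we obtain a lookup table with $D^2$ cells. The game can chain about $H/\sqrt D$ such tables, using the output of each as the address for the next.

If $D\gg N$, a single client has only a weak noisy view of each cell. If $D\gg MkR$, the whole transcript is much shorter than the tables. We show that the protocol then advances by one table per round, apart from a small fraction of tables that it can afford to learn in advance. This gives $R\sqrt{N+MkR}=\tilde\Omega(H)$, which is the claim.

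## 4 FedNash

We now describe a method that matches Theorem 1. One machine, the *leader*, holds $n$ samples per triple. Put $R_0=(H^2/(Mk))^{1/3}$.

- If $H/\sqrt N\le R_0$, the leader is client 1 and $n=N$.
- Otherwise the leader is the server, and each client uploads its first $\min\{N,k\lceil R_0\rceil\}$ samples per triple. If these are all the samples, the server solves the game with kernel $\bar P$ and stops.

The leader resamples its data. For each triple it draws $n$ independent uniform labels from $[MN]$ and replaces every occurrence of the $h$-th distinct label by its $h$-th sample. It splits the result into $J$ batches of size $m=\lfloor n/J\rfloor$, with empirical kernels $\hat P_1,\dots,\hat P_J$.

Below, $\operatorname{clip}$ truncates entries to $[-H,H]$, and $[V]$ is $\operatorname{clip}(V)$ rounded toward zero to multiples of $\kappa_0$. The parameters $T,J,\beta,\kappa,\kappa_0$ are set in Appendix C.1.

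> **Algorithm 1: FedNash**
>
> 1. $U\leftarrow0$.
> 2. **for** $t=1,\dots,T$:
> 3. &emsp; $V_0\leftarrow0$.
> 4. &emsp; **for** $j=1,\dots,J$:
> 5. &emsp;&emsp; Each client $i$ receives $V_{j-1}$ and returns $P_iV_{j-1}$. Let $C_j$ be the average.
> 6. &emsp;&emsp; The leader solves $V=(1-\beta)\operatorname{val}\big(r+\gamma(\hat P_jV-\hat P_jV_{j-1}+C_j)\big)+\beta U$ and sets $V_j\leftarrow[V]$.
> 7. &emsp; Draw $\zeta_t$ uniformly from $[0,1]$ and set $U\leftarrow\operatorname{clip}(\kappa\lfloor V_J/\kappa+\zeta_t\rfloor)$.
> 8. Return $\hat V=[U]$ and saddle points $(\hat\mu,\hat\nu)$ of the matrix games $r+\gamma\bar P\hat V$.

Only linear quantities are averaged, and the correction enters before the nonlinear map $\operatorname{val}$. This is the control variate of Karimireddy et al. (2020), placed inside a nonlinear oracle as in Takezawa et al. (2025). For MDPs and $\beta=0$, line 6 is the operator splitting iteration of Rakhsha et al. (2022).

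The anchor $U$ shortens the effective horizon to $1/\beta$. The rounding in line 7, due to Saks and Zhou (1999), lets all outer iterations share the same batches. Proximal steps with reused samples were introduced for MDPs by Jin et al. (2025).

## 5 Convergence Analysis

### 5.1 Assumptions

We use only the model of Section 2. The players may move simultaneously, equilibria need not be unique, and $N$ may be as small as one. For the upper bound, the server's replies are also limited to $kd$ bits per round.

### 5.2 Convergence Result

The following theorem is proved in Appendix C.

**Theorem 2.** *Let $\delta\in(0,1)$ and $\iota=\log(2dHMN/\delta)$. FedNash uses $O(\iota^4R^\star)$ rounds. With probability at least $1-\delta$, it returns an $\varepsilon$-solution with*
$$\varepsilon=C\sqrt{\frac{\iota H^3}{MN}}.$$

**Discussion:** Accuracy $\varepsilon$ requires $\Omega(H^3/\varepsilon^2)$ samples per state–action pair already for MDPs (Azar et al., 2013). So in this sampling model the error is optimal up to logarithms, even with unlimited communication. Whenever the error bound is at most $1/5$, Theorem 1 shows that the number of rounds is also optimal up to logarithms.

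The two terms in $R^\star$ correspond to the two choices of leader. Thus no protocol does substantially better than relying on one client's data or collecting raw samples at the server.

**Remark 1.** Both theorems also hold for robust MDPs in which nature picks one of finitely many scenarios $b$ for each pair $(s,a)$, and each scenario is sampled separately. Turn-based games are a special case, so Theorem 1 applies. The proof of Theorem 2 is unchanged if $\operatorname{val}$ is replaced by $\max_a\min_b$ and Min's policy may depend on $a$.

## 6 FedNash with the Optimal Number of Samples

So far $M$ and $N$ were arbitrary. We now fix the total number of samples and ask for the worst way to divide it among clients.

**Theorem 3.** *Let $\varepsilon\in(0,1/5]$.*

*(a) If $MN\ge C\iota H^3/\varepsilon^2$, FedNash returns an $\varepsilon$-solution with probability $1-\delta$ in $O\big(\iota^4(1+(\varepsilon^2H/k)^{1/5})\big)$ rounds.*

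*(b) Let $\Gamma\ge1$ and suppose that $\varrho=(\varepsilon^2H/(\Gamma k))^{1/5}\ge C\log^6(2H)$. There are $M,N$ with $MN\ge\Gamma H^3/\varepsilon^2$ for which finding an $\varepsilon$-solution with probability $1/2$ on all games with $d\le H^2$ takes $\Omega(\varrho/\log^6(2H))$ rounds.*

*Proof.* Since $\min\{x,y\}\le x^{2/5}y^{3/5}$, we have $R^\star\le1+(H^4/(MNk))^{1/5}$. Theorem 2 gives (a).

For (b), take $N=\lceil H^2/\varrho^2\rceil$ and $M=\lceil H^2/(k\varrho^3)\rceil$. Both quantities inside the ceilings are at least one, so $R^\star\ge\varrho/2$. Also $MN\ge H^4/(k\varrho^5)=\Gamma H^3/\varepsilon^2$. Apply Theorem 1. ∎

**Discussion:** Take constant $\varepsilon$, logarithmic $k$, and $N=\tilde\Theta(H^3/M)$. Up to logarithms, the optimal number of rounds is as follows.

| Number of clients | Rounds |
|---|---|
| $M\le H$ | $1$ |
| $H\le M\le H^{7/5}$ | $\sqrt{M/H}$ |
| $H^{7/5}\le M\le H^2$ | $(H^2/M)^{1/3}$ |
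| $M\ge H^2$ | $1$ |

The cost is not monotone in $M$, and it peaks at $H^{1/5}$. With few clients, each has a good local model. With many clients, the server quickly assembles one.

**Comparison with Existing Analysis:** The lower bound of Salgia and Chi (2024) tracks the bias of local Q-learning under two families of step sizes. Theorem 1 places no restriction on the protocol. Theorem 2 replaces their $\tilde O(H)$ rounds by at most $\tilde O(H^{1/5})$ for $\varepsilon\le1$, on a larger class of problems. It does not contradict their lower bound, because FedNash is outside their class of algorithms.

## 7 Conclusion

We determined the round complexity of federated learning in discounted zero-sum Markov games, up to logarithmic factors, for every number of clients, local sample size and bandwidth.

The lower bound is a worst case over games of size polynomial in $H$. It uses both players, so we make no claim of optimality for MDPs. It also assumes that every triple is sampled equally often. FedNash stores empirical models, and it uploads raw transitions when the server is the leader.

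## A Related Work

**Federated Reinforcement Learning:** Chen et al. (2026) survey the discounted single-player theory. Zheng et al. (2024) study online regret, and Jiao et al. (2026) study average rewards. The closest algorithmic result is that of Jin et al. (2025). They solve an MDP with $\tilde O(\alpha H)$ exact matrix–vector products and $\tilde O(\alpha^{-2})$ samples per pair, for $1/H\le\alpha<1$. Lemma 5 obtains this trade-off for games.

**Sample Complexity of Markov Games:** Sidford et al. (2020) and Cui and Yang (2021) treat turn-based games. Zhang et al. (2020) treat simultaneous moves, using a smooth planning oracle for the policy guarantee. Li et al. (2022) reduce the dependence on the action sets by adaptive sampling in finite-horizon games. Lemma 6 combines the absorbing-state argument of Agarwal et al. (2020) with a total variance bound in the style of Azar et al. (2013). For MDPs, the corresponding guarantee without perturbation is due to Zurek and Chen (2025).

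**Communication Lower Bounds:** Pointer chasing is the classical source of round lower bounds (Nisan and Wigderson, 1993), including for randomly partitioned inputs (Chakrabarti et al., 2008). In our version all clients see noisy copies of the same input, as in noisy broadcast (Goyal et al., 2008). Dividing an information budget among coordinates is standard in distributed estimation (Shamir, 2014; Braverman et al., 2016). We need such a division that loses only a logarithm over polynomially many adaptive rounds. This is the purpose of Lemmas 1–3.

## B Proof of Theorem 1

### B.1 Notation

**Noisy pointer chasing.** A *cell* is a pair $e=(\ell,v)\in[L]\times[K]$, and $\ell$ is its *level*. A *table* $\pi$ assigns a symbol $\pi(e)=\pi_\ell(v)\in[K]$ to each cell.

Let $\rho=1/(100\lambda)$. Fix a probability measure $\mathsf m$ and probability densities $F_a$, $a\in[K]$, with respect to $\mathsf m$, such that $|F_a-1|\le\rho$. Given $\pi$, client $i$ observes $X_i=(X_{i,e})_e$. All entries are independent, and $X_{i,e}$ has density $F_{\pi(e)}$. We write $\mathbb P_\pi,\mathbb E_\pi$ for a fixed table.

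The prior makes $\pi_1,\dots,\pi_L$ independent uniform permutations. Fix $u_0$ and put $u_\ell=\pi_\ell(u_{\ell-1})$. In round $t$, client $i$ sends a $B$-bit message $Y_{i,t}$, which may depend on $X_i$ and on the transcript $\Pi_{t-1}$ of all earlier rounds. The output is computed from the final transcript.

**Proposition 1.** *Let $L=2R$, $K\ge10^4MB\log(1+L)$ and $\lambda\ge2\log(KL^2)$. Every $R$-round protocol outputs $u_L$ with probability at most $1/10$.*

By fixing its coins, we may assume that the protocol is deterministic. A value of $\Pi_t$ then corresponds to a product event $\prod_i\{X_i\in A_{i,t}\}$. Hence the clients remain independent given $\pi$ and $\Pi_t$. The same transcripts have positive probability under all tables.

**Exposure.** For the analysis, generate each $X_{i,e}$ with a fair coin.

- On heads, draw it from $\mathsf m$ and set $W_{i,e}=\bot$.
- On tails, draw it from the density $2F_{\pi(e)}-1$ and set $W_{i,e}=X_{i,e}$.

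The law of $X_i$ given $W_i$ does not depend on $\pi$. Let $I_{i,t,e}(W_i,\Pi_{t-1})\in[0,B]$ be the mutual information between $X_{i,e}$ and $Y_{i,t}$ given these values of $W_i$ and $\Pi_{t-1}$. This function does not depend on $\pi$ either. For any table, whether or not it consists of permutations, define
$$\phi_{t,e}(\pi,\Pi_{t-1})=\sum_i\mathbb E_\pi[I_{i,t,e}\mid\Pi_{t-1}],\qquad\Phi_{t,e}=\sum_{t'\le t}\phi_{t',e}.$$

The *load* of level $\ell$ is
$$\Lambda_{t,\ell}=\Phi_{t,(\ell,u_{\ell-1})}+\frac1K\sum_v\Phi_{t,(\ell,v)}.$$
A level is *fresh* at time $t$ if its load is at most 1. Let $\mathcal G_{t,\ell}$ be the event that some level $j\le\ell$ is fresh at time $t$. The event $\mathcal G_{t,0}$ is empty.

### B.2 Useful Lemmas

Lemmas 1–3 assume the hypotheses of Proposition 1.

**Lemma 1.** *(a) For every table, $\mathbb E_\pi\sum_e\Phi_{R,e}\le MRB$.*

*(b) For a fixed transcript, changing one cell of $\pi$ multiplies each $\phi_{t,e}$ by a factor in $[\exp(-9\rho),\exp(9\rho)]$.*

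*Proof.* (a) Fix $\pi$ and $i$. The chain rule gives $\sum_t\mathbb E_\pi I_{i,t,e}\le I(X_{i,e};\Pi_R\mid W_i)$. The entries of $X_i$ are independent given $W_i$, and the other clients' data $X_{-i}$ are independent of $(X_i,W_i)$. Therefore
$$\sum_eI(X_{i,e};\Pi_R\mid W_i)\le I(X_i;\Pi_R\mid W_i)\le I(X_i;\Pi_R\mid W_i,X_{-i})\le RB.$$
The last step holds because $X_{-i}$ and the messages of client $i$ determine $\Pi_R$. Sum over $i$.

(b) The density of $(X_i,W_i)$ changes by a factor of at most $(1+2\rho)/(1-2\rho)$ in either direction. Conditioning on $X_i\in A_{i,t-1}$ at most squares this factor, and the square is at most $\exp(9\rho)$. Finally, $I_{i,t,e}$ is a fixed nonnegative function. ∎

The next lemma says that a cell on which little information has been spent can be changed without much effect on the transcript.

**Lemma 2.** *Let $\pi,\pi'$ differ only in the cell $e$. Let $\Psi(\Pi_t)\in[0,\bar B]$ vanish unless $\Phi_{t,e}(\pi)\le4\lambda$. Then*
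$$\mathbb E_\pi\Psi\le2\,\mathbb E_{\pi'}\Psi+\bar B\exp(-\lambda/2).$$

*Proof.* Put $F=F_{\pi(e)}$ and $F'=F_{\pi'(e)}$. Let $W_i^-$ be $W_i$ without the entry $e$, and define
$$Z_{i,t}=\mathbb E_\pi\big[F'(X_{i,e})/F(X_{i,e})\ \big|\ W_i^-,\Pi_t\big]\in[1-3\rho,1+3\rho].$$
This is a martingale in $t$ with $Z_{i,0}=1$. The likelihood ratio of the transcript is
$$\mathcal L_t=\frac{\mathbb P_{\pi'}(\Pi_t)}{\mathbb P_\pi(\Pi_t)}=\prod_i\mathbb E_\pi[Z_{i,t}\mid\Pi_t].$$

*Increments.* Let $q_t$ be the law of $X_{i,e}$ given $W_i^-$, $\Pi_t$ and $W_{i,e}=\bot$. Without the last condition, the law is proportional to $Fq_t$. Hence $Z_{i,t}=\int F'dq_t\big/\int F\,dq_t$.

Between times $t-1$ and $t$, each integral changes by at most $2\rho\operatorname{TV}(q_t,q_{t-1})$. So $|Z_{i,t}-Z_{i,t-1}|\le5\rho\operatorname{TV}(q_t,q_{t-1})$.

By the definition of mutual information,
$$\phi^i:=\mathbb E_\pi[I_{i,t,e}\mid\Pi_{t-1}]=\mathbb E_\pi\big[\mathbf 1\{W_{i,e}=\bot\}\operatorname{KL}(q_t\|q_{t-1})\mid\Pi_{t-1}\big].$$
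The KL term is determined by $W_i^-$ and the observations. Given these, $W_{i,e}=\bot$ has probability $1/(2F(X_{i,e}))\ge1/3$. Pinsker's inequality now yields
$$\mathbb E_\pi[(Z_{i,t}-Z_{i,t-1})^2\mid\Pi_{t-1}]\le38\rho^2\phi^i.$$

*A supermartingale.* On $[1-3\rho,1+3\rho]$, the function $z^{-\lambda}$ is convex, is at least $1/2$, and has second derivative at most $2\lambda^2$. Put $G_{i,t}=\mathbb E_\pi[Z_{i,t}^{-\lambda}\mid\Pi_t]$. Taylor's theorem and the martingale property give
$$\mathbb E_\pi[G_{i,t}\mid\Pi_{t-1}]\le G_{i,t-1}+38\lambda^2\rho^2\phi^i\le G_{i,t-1}\exp(\phi^i/100).$$
Each $G_{i,t}$ depends only on $\Pi_{t-1}$ and $Y_{i,t}$, and the messages $Y_{i,t}$ are independent given $\Pi_{t-1}$. Thus $\exp(-\Phi_{t,e}/100)\prod_iG_{i,t}$ is a supermartingale starting at 1.

By Jensen's inequality, $\prod_iG_{i,t}\ge\mathcal L_t^{-\lambda}$. Markov's inequality gives
$$\mathbb P_\pi(\mathcal L_t<1/2,\ \Phi_{t,e}\le4\lambda)\le2^{-\lambda}\exp(\lambda/25)\le\exp(-\lambda/2).$$
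The transcripts with $\mathcal L_t\ge1/2$ contribute at most $2\mathbb E_{\pi'}\Psi$. ∎

We use this to show that a protocol cannot concentrate its effort on $u_\ell$ while some level up to $\ell$ is fresh.

**Lemma 3.** *For $x\in[K]$, let $\psi_x(\pi,\Pi_t)\in[0,\bar B]$. Suppose that changing at most two cells of $\pi$ multiplies each $\psi_x$ by at most 2. Then, under the prior,*
$$\mathbb E[\mathbf 1_{\mathcal G_{t,\ell}}\psi_{u_\ell}]\le\frac{256\log(1+L)}K\,\mathbb E\sum_x\psi_x+24L\bar B\exp(-\lambda/2).$$

*Proof.* A union bound over the fresh level would cost a factor $L$. To avoid it, define weights
$$f_j=(1+\Lambda_{t,j}/\lambda)^{-\lambda},\qquad S_j=\sum_{j'\le j}f_{j'},\qquad\omega_j=\frac{f_j}{1+S_j}.$$
Since $\omega_j\le\log\frac{1+S_j}{1+S_{j-1}}$, we have $\sum_j\omega_j\le\log(1+L)$.

On $\mathcal G_{t,\ell}$ we have $S_\ell\ge\exp(-1)$, so $\sum_{j\le\ell}\omega_j\ge S_\ell/(1+S_\ell)>0.26$. Levels with load above $\lambda$ contribute at most $L2^{-\lambda}\le0.01$ to this sum. At every other level $j$, at least $K/2$ values of $v$ satisfy
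$$\mathcal E_{j,v}:\qquad\Phi_{t,(j,u_{j-1})}\le2\lambda\quad\text{and}\quad\Phi_{t,(j,v)}\le2\lambda.$$
Consequently,
$$\mathbf 1_{\mathcal G_{t,\ell}}\psi_{u_\ell}\le\frac8K\sum_{j\le\ell}\sum_v\omega_j\,\psi_{u_\ell}\mathbf 1_{\mathcal E_{j,v}}.\tag{2}$$

Fix $\pi,j,v$ and put $x=u_\ell(\pi)$. Let $\pi'$ be obtained by swapping the symbols in cells $(j,u_{j-1})$ and $(j,v)$. The pointers $u_0,\dots,u_{j-1}$ do not change. By Lemma 1(b), each of $f_1,\dots,f_j$ changes by a factor of at most $\exp(18\rho\lambda)<2$. Hence $\omega_j(\pi)\le4\omega_j(\pi')$.

Apply Lemma 2 twice, changing one cell at a time, to the summand in (2) evaluated at $\pi$. The second application is valid because the first change at most doubles the $\Phi$ of the second cell. We obtain
$$\mathbb E_\pi[\omega_j(\pi)\psi_x(\pi)\mathbf 1_{\mathcal E_{j,v}}]\le32\,\mathbb E_{\pi'}[\omega_j(\pi')\psi_x(\pi')]+3\bar B\exp(-\lambda/2).$$

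For fixed $j,v$, the map $\pi\mapsto\pi'$ is an involution, so it preserves the prior. Moreover $x=\pi'_\ell\circ\dots\circ\pi'_j(v)$. For fixed $\pi'$ and $j$, this runs through $[K]$ as $v$ does. Taking expectations in (2) therefore gives
$$\mathbb E[\mathbf 1_{\mathcal G_{t,\ell}}\psi_{u_\ell}]\le\frac{256}K\,\mathbb E\Big[\sum_j\omega_j\sum_x\psi_x\Big]+24L\bar B\exp(-\lambda/2).$$
The bound on $\sum_j\omega_j$ completes the proof. ∎

**Proof of Proposition 1.** Define the charge of level $\ell$ by
$$\Gamma_\ell=\sum_{t=1}^R\mathbf 1_{\mathcal G_{t-1,\ell-1}}\phi_{t,(\ell,u_{\ell-1})}+\frac1K\sum_v\Phi_{R,(\ell,v)}.$$
Apply Lemma 3 at time $t-1$ and level $\ell-1$, with $\psi_x=\phi_{t,(\ell,x)}$ and $\bar B=MB$. Its hypothesis holds by Lemma 1(b). Summing over $t,\ell$ and using Lemma 1(a),
$$\mathbb E\sum_\ell\Gamma_\ell\le\frac{257\log(1+L)\,MRB}K+24RL^2MB\exp(-\lambda/2)\le0.03R.$$

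At most $R$ levels are the lowest fresh level at one of the times $0,\dots,R-1$. Take any other level $\ell$, and suppose that it first ceases to be fresh at time $t\le R$. At all earlier times a lower level was fresh, so $\Gamma_\ell\ge\Lambda_{t,\ell}>1$.

If $\mathcal G_{R,L}$ fails, it follows that $\sum_\ell\Gamma_\ell\ge L-R=R$. This has probability at most $0.03$.

Finally, apply Lemma 3 with $t=R$, $\ell=L$ and $\psi_x=\mathbf 1\{\text{the output is }x\}$. The probability that $\mathcal G_{R,L}$ holds and the output is correct is at most $0.03$. ∎

### B.3 Main Proof

A state $s$ *carries* the sign $\sigma\in\{\pm1\}$ with *strength* $q\in[0,1]$ if $\sigma V^\star(s)\ge q$. A reward $\pm1$ followed by a zero-reward absorbing state gives a constant of strength 1.

A Max state with zero-reward moves to several inputs computes their OR, and a Min state computes their AND. Each such gate loses at most $1/H$ in strength. We represent each variable by two states, one for it and one for its negation, so that no negation gates are needed.

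**The lookup gadget.** Its inputs are selector states $s_v$ and data states $x_h$. Its parameters are a number $\Delta>0$ and, for each $v$, a distribution $p_v$ over the indices $h$. It has the following states, and unspecified rewards are zero.

- At the output state, Max chooses $v$ and moves to $t_v$.
- At $t_v$, Min moves either to $s_v$ or to $c_h$ with $h\sim p_v$.
- At $c_h$, Max either returns to the output state with reward $-\gamma\Delta$ or moves to $c'_h$.
- At $c'_h$, Min either returns to the output state with reward $\Delta$ or moves to $x_h$.

This implements a discounted form of the clipped mean of Huber (1964).

**Lemma 4.** *Let $\eta\in(0,1]$, $\Delta=32/(\eta H)$ and $2\Delta\le q\le1$. Suppose that all inputs have strength $q$, that $s_v$ carries $+1$ exactly for $v=v^*$, and that $x_h$ carries $\sigma_h$. If $\sigma\,\mathbb E_{h\sim p_{v^*}}\sigma_h\ge\eta$ for a sign $\sigma$, then the output carries $\sigma$ with strength $q'=q-2\Delta$.*

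*Proof.* The value of the output state is the fixed point of the monotone contraction
$$g(y)=\gamma^2\max_v\min\{V^\star(s_v),\ \mathbb E_{h\sim p_v}g_h(y)\},$$
where
$$g_h(y)=\max\big\{\gamma y-\gamma\Delta,\ \min\{\gamma^2y+\gamma\Delta,\ \gamma^2V^\star(x_h)\}\big\}.$$
We have $\gamma^2q\ge\gamma^2q'+\gamma\Delta$ and $q'\ge0$. Checking both values of $\sigma_h$ gives
$$g_h(q')\ge\gamma^2q'+\gamma\Delta\sigma_h,\qquad g_h(-q')\le-\gamma^2q'+\gamma\Delta\sigma_h.$$
Since $\gamma^3\Delta\eta\ge4/H$ and $\Delta\ge1/H$, both $\gamma^4q'+\gamma^3\Delta\eta$ and $\gamma^2q$ are at least $q'$.

If $\sigma=1$, the choice $v=v^*$ shows that $g(q')\ge q'$, so the fixed point is at least $q'$.

If $\sigma=-1$, each $v\ne v^*$ contributes at most $-\gamma^2q$ to $g(-q')$, and $v^*$ contributes at most $-\gamma^4q'-\gamma^3\Delta\eta$. So $g(-q')\le-q'$, and the fixed point is at most $-q'$. ∎

**Proof of Theorem 1.**

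*Step 1: parameters.* Let $n=N+MkR$. For small $c$, the hypothesis forces $R^\star\ge2$, and then it implies
$$R\sqrt n\le4cH/\log^6(2H).\tag{3}$$
Let $D=2^w$ be the least power of two that is at least $C_1n\log^2(2n)$. Put
$$L=2(R+1),\quad K=D^2,\quad\lambda=\lceil C_2\log(2n)\rceil,\quad\alpha=\frac1{800\lambda^4},\quad\eta=\frac\alpha{2\lambda\sqrt D},\quad\Delta=\frac{32}{\eta H}.$$
We choose $C_1$ large, then $C_2$ large, then $c$ small. In particular, $w\le\lambda$ and $\lambda\ge2\log(KL^2)$. By (3),
$$L(2w/H+2\Delta)=O\big(R\sqrt n\log^6(2n)/H\big)\le1/2.\tag{4}$$

*Step 2: encoding a table.* Identify $[K]$ with pairs $(v,u)\in\{0,1\}^w\times\{0,1\}^w$, and identify bits with signs. Let $\chi_j(u)=(-1)^{\langle j,u\rangle}$. The matrix $\mathbf O=(\chi_j(u)/\sqrt D)_{j,u}$ is symmetric and orthogonal.

For a standard Gaussian $G$, let $\tau(a)$ be the mean of $(a+G)/\lambda$ clipped to $[-1,1]$. If $|a|\le\lambda/2$, then
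$$|\tau(a)-a/\lambda|\le\lambda^{-1}\mathbb E(|G|-\lambda/2)^+\le\lambda^{-1}\exp(-\lambda^2/8)\le\eta.$$
For $\theta\in\{\pm1\}^D$, define a distribution on pairs $(j,z)\in\{0,1\}^w\times\{\pm1\}$ by
$$p_\theta(j,z)=\frac{1+z\,\tau(\alpha(\mathbf O\theta)_j)}{2D}.$$
Call $\theta$ *regular* if $\|\mathbf O\theta\|\le\lambda$. Since $\mathbf O^2=I$, a regular $\theta$ satisfies, for every $u$,
$$\theta_u\,\mathbb E_{(j,z)\sim p_\theta}[z\chi_j(u)]=\frac{\theta_u}D\sum_j\tau(\alpha(\mathbf O\theta)_j)\chi_j(u)\ge\frac\alpha{\lambda\sqrt D}-\eta=\eta.\tag{5}$$

For each level $\ell$, each $v$ and each bit position $o\in[2w]$, let $\theta^{\ell,v,o}_u$ be bit $o$ of $\pi_\ell(v,u)$. Under the prior, $\sqrt D(\mathbf O\theta^{\ell,v,o})_j$ is a difference of two sums. Each sum consists of at most $D$ draws without replacement from a balanced population of signs.

Hoeffding's inequality also holds without replacement (Hoeffding, 1963), so $|(\mathbf O\theta^{\ell,v,o})_j|>\lambda$ has probability at most $4\exp(-\lambda^2/8)$. By a union bound, all the strings are regular with probability at least $0.99$.

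*Step 3: the game.* Encode $u_0$ by constants. Suppose that we have states carrying the bits of $u_{\ell-1}=(v^*,u^*)$ and their negations.

For each $v$, one AND gate gives a selector for $v=v^*$. We also build states $x_{j,z}$ carrying $z\chi_j(u^*)$. Each parity is the XOR of a shorter parity and one bit, so this takes $O(D)$ binary gates and depth at most $2w$.

For each $o$, add a lookup gadget with $p_v=p_{\theta^{\ell,v,o}}$. Add a second copy wired to $x_{j,-z}$ in place of $x_{j,z}$. If the strings are regular, (5) and Lemma 4 show that the two outputs carry bit $o$ of $u_\ell$ and its negation.

Each level loses at most $2w/H+2\Delta$ in strength. By (4), the bits of $u_L$ are carried with strength $1/2$. Hence a $1/5$-accurate value estimate determines $u_L$.

For each bit of $u_L$, also add a Max state that chooses between the bit and its negation. The wrong action loses at least $\gamma\ge1/2$. A $1/5$-optimal policy plays it with probability at most $2/5$, so such a policy also determines $u_L$.

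Only the distributions $p_v$ depend on $\pi$, and all other transitions are deterministic. The size is $d=O(LwD)=O(Rn\log^3(2n))$, which is at most $H^2$ by (3).

*Step 4: simulating the samples.* Consider the following observation of a cell. For each of its $2w$ bits $\sigma$, a client receives $\lambda$ independent $\mathcal N(\alpha\sigma,1)$ variables.

For each string $\theta=\theta^{\ell,v,o}$, the client then has $\lambda$ independent $\mathcal N(\alpha\theta,I)$ vectors. Multiplying by $\mathbf O$ turns them into independent $\mathcal N(\alpha\mathbf O\theta,I)$ vectors.

The client needs $2N$ samples of $p_\theta$, namely $N$ for each copy of the gadget. It draws $2N$ uniform indices $j$. On the $h$-th occurrence of $j$, it reads coordinate $j$ of the $h$-th vector, divides by $\lambda$, clips to $[-1,1]$, and draws a sign $z$ with that mean. No Gaussian coordinate is used twice, so this produces independent samples of $p_\theta$ unless an index occurs more than $\lambda$ times.

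Since $2N\le D$, a given index occurs that often with probability at most $1/\lambda!$. The total probability over all clients, strings and indices is at most $0.01$.

Now condition each Gaussian in the observation of a cell to lie in $[-\lambda,\lambda]$. This changes the joint law of all observations by at most $4w\lambda MLK\exp(-\lambda^2/8)\le0.01$ in total variation.

By symmetry, the conditioned laws for $\sigma=\pm1$ have the same normalizing constant. Their density ratio is thus at most $\exp(2\alpha\lambda)$. For a whole cell, the ratio between any two symbols is at most
$$\exp(4\alpha w\lambda^2)\le\exp(1/(200\lambda)).$$
Taking $\mathsf m$ to be the law for one fixed symbol gives $|F_a-1|\le\rho$.

*Step 5: the reduction.* Given an $R$-round protocol for the game, the clients simulate their samples and run it. The server's replies can be computed from the transcript and shared coins. One more round announces the decoded $u_L$.

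This is an $(R+1)$-round protocol for noisy pointer chasing with $B=kd$. Moreover,
$$10^4MB\log(1+L)=O\big(nwD\log(2n)\big)\le D^2=K$$
for large $C_1$, because $w=O(\log C_1+\log(2n))$. So Proposition 1 applies.

Adding the three exceptional probabilities, the game protocol succeeds with probability at most $0.13$ on average over the prior. It therefore succeeds with probability at most $1/4$ on some game. ∎

## C Proof of Theorem 2

### C.1 Notation

Let $\bar V$ be the value of the game with kernel $\bar P$. Set
$$\xi=\frac1{MN},\qquad\kappa=\frac\xi{6H},\qquad\bar T=\Big\lceil2H\log\frac{3H}\xi\Big\rceil,\qquad\kappa_0=\frac{\kappa\delta}{18d\bar T},\qquad J=\Big\lceil\log_2\frac H{\kappa_0}\Big\rceil,$$
$$\beta=\sqrt{\frac{8\log(6dJ\bar T/\delta)}m},\qquad T=\Big\lceil(1+2\beta H)\log\frac{3H}\xi\Big\rceil.$$
If $m=0$ or $\beta>1/2$, replace lines 2–7 of Algorithm 1 by $\bar T$ steps of $U\leftarrow[\operatorname{val}(r+\gamma\bar PU)]$. A *backup* is one evaluation of $\bar PV$.

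### C.2 Useful Lemmas

**Lemma 5.** *Algorithm 1 uses $O(\iota^2+\iota^3H/\sqrt n)$ backups. With probability at least $1-2\delta/3$, it returns $\hat V$ with $\|\hat V-\bar V\|\le\xi$.*

*Proof.* If $m=0$ or $\beta>1/2$, then $n=O(\iota^2)$. The $\bar T+1$ backups are within the stated bound, and the error is at most $H\gamma^{\bar T}+H\kappa_0\le\xi$.

Assume now that $\beta\le1/2$, so that $T\le\bar T$. There are $JT+1$ backups, with $J=O(\iota)$ and $\beta=O(\iota/\sqrt n)$. This gives the count.

*Independence.* Given $\bar P$, the leader's samples for a triple are a sample without replacement from the pool of $MN$ samples. The relabeling in Section 4 turns them into a sample with replacement. Hence, given $\bar P$, the batches consist of independent samples from $\bar P$. We condition on $\bar P$ from now on.

*An ideal sequence.* Let $\mathcal P(U)$ be the solution of
$$V=(1-\beta)\operatorname{val}(r+\gamma\bar PV)+\beta U.$$
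The map $\mathcal P$ fixes $\bar V$ and preserves the ball of radius $H$. Its Lipschitz constant is at most
$$\frac\beta{1-(1-\beta)\gamma}\le1-\frac1{1+2\beta H}.$$
Define $U_0=0$ and $U_t=\operatorname{clip}(\kappa\lfloor\mathcal P(U_{t-1})/\kappa+\zeta_t\rfloor)$. This sequence does not depend on the batches. Each rounding adds an error of at most $\kappa$, so
$$\|U_T-\bar V\|\le H\exp\big(-T/(1+2\beta H)\big)+2H\kappa\le2\xi/3.$$

*The inner loop.* For each $t$, consider the inner loop run with the ideal anchor $U_{t-1}$, and put $V^\circ=\mathcal P(U_{t-1})$. The right side of line 6 is a $(1-\beta)$-contraction in $V$. Evaluating it at $V^\circ$ gives
$$\|V_j-V^\circ\|\le\beta^{-1}\|(\hat P_j-\bar P)(V^\circ-V_{j-1})\|+\kappa_0.$$
The vector $V^\circ-V_{j-1}$ is independent of $\hat P_j$. By Hoeffding's inequality and a union bound over $t$, $j$ and the triples, with probability at least $1-\delta/3$ we always have
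$$\|V_j-V^\circ\|\le\tfrac12\|V_{j-1}-V^\circ\|+\kappa_0.$$
On this event, $\|V_J-V^\circ\|\le3\kappa_0$ for every $t$.

*Rounding.* A coordinate of $V^\circ/\kappa+\zeta_t$ lies within $3\kappa_0/\kappa$ of an integer with probability at most $6\kappa_0/\kappa$. With probability at least $1-\delta/3$, this happens for no $t$ and no coordinate.

On both events, line 7 maps $V_J$ and $V^\circ$ to the same vector. By induction, the actual anchors equal the ideal ones. The final rounding adds at most $\kappa_0\le\xi/3$. ∎

**Lemma 6.** *Let $\vartheta=\sqrt{\iota H/(MN)}$. With probability at least $1-\delta/3$, the following holds for all $V$ with $\|V\|\le H$ and $\|V-\bar V\|\le\xi$. If $(\mu,\nu)$ are saddle points of $r+\gamma\bar PV$, then $(V,\mu,\nu)$ is a $C\vartheta H$-solution.*

*Proof.* All values lie in $[-H,H]$, so we may assume that $\vartheta$ is below a small constant.

*Concentration.* For a state $s$ and $x\in[-H,H]$, let $V^{s,x}$ equal $x$ at $s$ and satisfy the empirical Shapley equation at all other states. It is bounded by $H$, is 1-Lipschitz in $x$, and is independent of the samples drawn at $s$. Also $\bar V=V^{s,\bar V(s)}$.

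Apply Bernstein's inequality to $V^{s,x}$, for each triple $z$ at $s$ and each $x$ in a $\xi$-net of $[-H,H]$. For every $s$, any $V$ as in the statement is within $2\xi$ of one of these vectors. Thus, with probability at least $1-\delta/3$,
$$|(\bar P-P)_zV|\le C\Big(\sqrt{\frac{\iota\operatorname{Var}_{P_z}(V)}{MN}}+\frac{\iota H}{MN}\Big)\tag{6}$$
for all such $V$ and all $z$.

*Comparison with an arbitrary opponent.* Fix a stationary policy $\nu'$ and a start state $s_0$. Let $P'$ and $r'$ be the true kernel and reward under $(\mu,\nu')$. Let $g(s)$ be $2\xi$ plus the average of the left side of (6) over the actions played at $s$.

The policy $\mu$ secures $\operatorname{val}(r+\gamma\bar PV)\ge V-2\xi$ in each matrix game. Hence
$$V\le r'+\gamma P'V+g.\tag{7}$$
Let $\omega$ be row $s_0$ of $(I-\gamma P')^{-1}$, which has total mass $H$, and put $Z=\langle\omega,g\rangle$. Then (7) gives $V(s_0)\le V^{\mu,\nu'}(s_0)+Z$.

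*Total variance.* Put $Y=V+H\in[0,2H]$. By (7), $Y-\gamma P'Y\le2+g$. Therefore
$$\gamma\operatorname{Var}_{P'}(V)\le\gamma P'Y^2-(\gamma P'Y)^2\le(\gamma P'Y^2-Y^2)+4H(2+g).$$
The first term on the right has inner product $-Y(s_0)^2$ with $\omega$. So $\langle\omega,\operatorname{Var}_{P'}(V)\rangle\le8H(2H+Z)$.

The average of $\operatorname{Var}_{P_z}(V)$ over the actions at a state is at most $\operatorname{Var}_{P'}(V)$ at that state. By (6) and the Cauchy–Schwarz inequality,
$$Z\le C\vartheta\sqrt{H(H+Z)}+C\vartheta^2H\le C\vartheta(H+Z).$$
Since $\vartheta$ is small, $Z\le C\vartheta H$.

We have shown that $\min_{\nu'}V^{\mu,\nu'}\ge V-C\vartheta H$. By symmetry, $\max_{\mu'}V^{\mu',\nu}\le V+C\vartheta H$. The vector $V^\star$ lies between this minimum and this maximum, so all three conditions in (1) follow. ∎

### C.3 Main Proof

The accuracy follows from Lemmas 5 and 6. If the server has collected all the samples, Lemma 6 alone suffices.

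It remains to count rounds. Each vector $V$ used in a backup is bounded by $H$ and has entries that are multiples of $\kappa_0$. The entries of $V/\kappa_0$, of $NP_iV/\kappa_0$ and of $MN\bar PV/\kappa_0$ are therefore integers with $O(\iota)$ bits. So one exact backup takes $O(\iota)$ rounds, even when $k=1$.

If the leader is client 1, then $H/\sqrt n=H/\sqrt N\le R^\star$.

Otherwise $R^\star=1+R_0$, and the initial upload takes $O(\iota R^\star)$ rounds. Either the server then has all the samples, or $n\ge MkR_0$ and hence $H/\sqrt n\le R_0$.

In each case, Lemma 5 bounds the total number of rounds by $O(\iota^4R^\star)$. ∎
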